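# Polynomial hardness of approximation for node-connectivity augmentation

Claude

*Autonomous unpublished manuscript*

## Abstract

In node Connectivity Augmentation (node-CA) we are given an $n$-node graph and requirements $r(u,v)$. We must add as few edges as possible, any edge being allowed, so that every pair $(u,v)$ is joined by $r(u,v)$ internally disjoint paths. Kortsarz and Nutov gave an $O(r_{\max}\log n)$-approximation algorithm, and achieved ratio $O(\log n)$ when the paths may share even one fixed node. The known hardness, $2^{\log^{1-\varepsilon}n}$ under a quasi-polynomial assumption, left open whether a polynomial dependence on $r_{\max}$ is necessary.

We show that it is, for both directed and undirected graphs. Node-CA is NP-hard to approximate within $n^{\delta}$ for some $\delta>0$, and it has no $n^{1/5-\varepsilon}$-approximation unless NP = ZPP. Both statements hold when $r_{\max}<n$ and no pair lacks more than one path. Their proofs do not use the PCP theorem. We also determine the exponent in terms of the number $p$ of demand pairs: the greedy algorithm has ratio $O(\sqrt p)$, and ratio $p^{1/2-\varepsilon}$ is impossible unless NP = ZPP.

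## 1. Introduction and preliminaries

### 1.1. The problem and our results

Let $\kappa_G(u,v)$ be the largest number of internally disjoint $uv$-paths in $G$. We study the following problem.

**Node Connectivity Augmentation (node-CA):**
*Instance:* A directed or undirected graph $G_0$ on $n$ nodes, and nonnegative integer requirements $r(u,v)$, given in unary.
*Objective:* Find a smallest set $F$ of new edges such that $\kappa_{G_0+F}(u,v)\ge r(u,v)$ for all $u,v$.

Let $r_{\max}$ be the largest requirement, and let $p$ be the number of pairs with a positive requirement.

Kortsarz and Nutov [9] considered the more general problem in which the paths must be disjoint on the edges and on a given node set $S$. They obtained the tight ratio $O(\log n)$ whenever $S$ misses at least one node. For node-CA, where $S$ contains all the nodes, their ratio is $O(r_{\max}\log n)$. They suggested that a much better ratio might not exist. The evidence was Nutov's theorem [18] that ratio $2^{\log^{1-\varepsilon}n}$ is impossible unless NP has quasi-polynomial time algorithms. That theorem does not exclude ratio $r_{\max}^{\varepsilon}\log n$ for every $\varepsilon>0$. Our main result does.

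**Theorem 1.** *The following hold for both directed and undirected node-CA.*

*(i) For some constant $\delta>0$, approximation within $n^{\delta}$ is NP-hard.*

*(ii) For every fixed $\varepsilon>0$, there is no polynomial time $n^{1/5-\varepsilon}$-approximation algorithm unless NP = ZPP.*

*This is so even if $G_0$ is simple, all requirements are in $\{0,k\}$ for some $k<n$, and every pair with requirement $k$ already has $k-1$ internally disjoint paths.*

In particular, unless NP = ZPP, the ratio of [9] cannot be improved to $r_{\max}^{1/5-\varepsilon}\,\mathrm{polylog}\,n$. We do not claim that $1/5$ is the best exponent. For the parameter $p$ we do find the best exponent.

**Theorem 2.** *Directed and undirected node-CA admit an $O(\sqrt p)$-approximation algorithm. For every fixed $\varepsilon>0$, neither admits a polynomial time $p^{1/2-\varepsilon}$-approximation algorithm unless NP = ZPP.*

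In the hard instances of Theorem 2, $p$ is polylogarithmic in $n$.

The idea behind Theorem 1 is as follows. We build many small automata, each of which reads a proposed NP witness and keeps a fingerprint of what it has read. A solution buys states of these automata. A demand names two automata, and asks for a string that both can read using only bought states.

Call a string popular if many automata can read it. A cheap solution has few popular strings, so there are few ways to step from a popular string to an unpopular one. Two random automata are unlikely to share such a step. Hence the string that they read together is popular, and this forces it to be a true witness.

Two further points need care. First, a path that crosses an edge bought for one automaton must not forget the state of the other. We store that state in the choice among several edges. Second, node-CA allows edges that the reduction did not intend. We show that these rarely leave the set of nodes that a demand can reach.

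### 1.2. Related work

The undirected edge-connectivity version is solvable in polynomial time [5]. For undirected node-CA, Nutov [19] gave ratio $O(r_{\max}\log^2 r_{\max})$. When $S$ misses a node, the method of [9] gives ratio $O(\log p)$; see also [10].

Node-CA is the $\{0,1\}$-cost case of the node-connectivity Generalized Steiner Network problem (node-GSN), in which edges have arbitrary costs. Hardness $2^{\log^{1-\varepsilon}n}$ for node-GSN is due to Kortsarz, Krauthgamer and Lee [8]. The same bound appears in [13] for augmenting a $k$-connected graph at minimum cost. Hardness polynomial in $r_{\max}$ or in $p$ was proved for node-GSN in [3, 11, 14, 16], including $\tilde\Omega(\sqrt p)$ in [14].

### 1.3. Comparison to related work

The bounds of [3, 11, 14, 16] concern parameters much smaller than $n$, so they are not polynomial in $n$. They also rely on forbidding most edges, so they do not apply to node-CA.

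The superpolylogarithmic bounds in $n$ above come from Label Cover. Polynomial hardness of Label Cover is a form of the sliding scale or projection games conjecture [1, 17], which to our knowledge is open. Theorem 1 avoids this conjecture. Its proof also gives a larger exponent when edges can be forbidden.

**Corollary 3.** *For every fixed $\varepsilon>0$, directed and undirected node-GSN with costs in $\{0,1,\infty\}$ have no polynomial time $n^{1/4-\varepsilon}$-approximation algorithm unless NP = ZPP.*

Several of our tools are known. Lemma 2.1 combines the padding of [8, 18], node splitting as in [12], and the classical correspondence between disjoint paths and matchings. Sampling demands and taking a union bound over solutions follows [11, 14]. Our routers are Beneš networks [2], randomized in the spirit of Valiant [20]. The count of popular strings is a list-recovery argument, as in coding theory. Gap reductions that avoid PCPs are also known for parameterized monotone satisfiability; see [15, 7].

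### 1.4. Notation and preliminaries

As in [9], added edges are called *links*, and opt is the optimal value. We write $[K]=\{1,\dots,K\}$. Instances are assumed to be sufficiently large, and hidden constants may depend on $\varepsilon$.

Theorem 1 is proved by reduction from the NP-complete problem *Positive 1-in-3 SAT* [6]. An instance $\varphi$ has $\nu$ Boolean variables and a list of clauses, each a triple of distinct variables. It is satisfiable if some assignment gives every clause the sum 1. By adding unused variables we may assume that there are at most $\nu$ clauses.

Our randomized reductions never err on yes-instances. An algorithm that beats the stated ratio therefore gives NP ⊆ coRP, and hence NP = ZPP.

## 2. Proof of Theorem 1

We work with an intermediate problem.

**Subgraph Routing:**
*Instance:* A digraph $D$ and $p$ *demands* $(W_i,X_i,Y_i,k_i)$. Here $X_i$ (the sources) and $Y_i$ (the sinks) are disjoint subsets of $W_i\subseteq V(D)$, and $k_i\le\min\{|X_i|,|Y_i|\}$.
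*Objective:* Find a smallest set $F$ of directed links that *satisfies* every demand. This means that the subgraph of $D+F$ induced by $W_i$ has $k_i$ node-disjoint paths from $X_i$ to $Y_i$.

**Lemma 2.1.** *An instance of Subgraph Routing can be transformed in polynomial time into a directed or undirected node-CA instance with the same optimum. The graph is simple and has $n=2|V(D)|+2p$ nodes. There are $p$ demand pairs, and the $i$th has requirement $n-1-|W_i|+k_i$.*

A *gap graph* is a digraph $H$ together with some pairwise disjoint ordered pairs of nodes, called *gaps*. To *close* a gap is to add the link from its first node, the *tail*, to its second node, the *head*. A link is *regular* if it joins the two nodes of a gap, in either direction. Otherwise it is *irregular*. The *classes* of $H$ are its gaps and its remaining single nodes.

Let $H^q$ be obtained by making $q$ copies of every node, and replacing every edge $xy$ by all edges from copies of $x$ to copies of $y$. A link of $H^q$ is regular if its ends are copies of the two nodes of a gap.

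A *selection* $\sigma$ gives every class a number in $[q]$, and thus selects one copy of each node. It carries any demand on $H$ to a demand on the selected copies. For a link set $F$ on $H^q$, let $F_\sigma$ consist of the links with both ends selected, viewed as links of $H$. The following is immediate.

**Proposition 2.2.** *$F$ satisfies the image of a demand under $\sigma$ if, and only if, $F_\sigma$ satisfies the demand. If the values of $\sigma$ are uniform and pairwise independent, then a regular link is selected with probability at most $1/q$, and an irregular link with probability at most $1/q^2$.*

Our gap graph is built from a *system*. Its parameters are positive integers satisfying

$$N<\lambda,\qquad K\ge\lambda^6g\gamma,\qquad \Sigma\ge\lambda^5gK,\qquad M\ge\lambda^5gK/\gamma. \tag{1}$$

Here $g$ will be roughly the hardness factor, and $\lambda$ absorbs lower order losses.

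The system has $K$ automata, indexed by $z\in[K]$. Each has state set $\mathbb Z_\Sigma$, starts at $0$, and reads $N$ bits. On reading bit $b$ at step $j$, automaton $z$ applies an injective partial map $f_{j,z,b}$ to its state. The size of the domain of this map does not depend on $z$. Let $h_z(u)$ be the state after reading the string $u$, if it is defined. Automaton $z$ *accepts* $x\in\{0,1\}^N$ if $h_z(x)$ is defined.

The system also has a set $\Omega=\{0,1\}^m$ of *positions*, and an injection $\psi_z:\mathbb Z_\Sigma^2\to\Omega$ for every $z$. A *label* is a pair $(z,a)\in[K]\times\mathbb Z_\Sigma$. Its *block* is the set $B(z,a)=\psi_z(\{a\}\times\mathbb Z_\Sigma)$ of $\Sigma$ positions.

The system is *complete* if some string is accepted by all the automata. It is *sound* if the following hold.

- **(S1)** Every string is accepted by at most $\gamma$ automata.
- **(S2)** Let $U$ be any set of at most $M$ strings of equal length. Then one can *mark* at most $\gamma$ automata for each $u\in U$ so that, for every label $(z,a)$, at most $\lambda$ strings $u\in U$ have $h_z(u)=a$ and $z$ unmarked.
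- **(S3)** For every set $L$ of at most $\Sigma$ labels and every $A\subseteq\Omega$,
$$\sum_{y\in L}|B(y)\cap A|\le\lambda(|L|+|A|).$$

We will prove the following two statements.

**Lemma 2.3.** *From $\varphi$ one can construct in polynomial time a system that is complete whenever $\varphi$ is satisfiable. Its parameter $\lambda>\nu$ is a power of two, and $2^m$ and all parameters are polynomial in $\nu$. There are two versions.*

*(a) The construction is deterministic and $g=\lambda^2$. If $\varphi$ is unsatisfiable, the system is sound.*

*(b) For any fixed integer $d\ge2$, the construction is randomized and*
$$g=\lambda^d,\qquad K=\lambda^7g,\qquad \Sigma=\lambda^{13}g^2,\qquad 2^m=\Sigma^2.$$
*If $\varphi$ is unsatisfiable, the system is sound with probability $1-o(1)$.*

**Lemma 2.4.** *From such a system one can construct in polynomial time a gap graph $H$ with $O(\lambda m2^m)$ nodes, and a list $\mathcal D$ of demands. Every demand asks for one path, all have node sets of equal size, and none is satisfied by the empty link set. Moreover:*

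*(a) If the system is complete, closing some $O(\lambda K\Sigma)$ gaps satisfies all demands.*

*(b) If the system is sound, any set of at most $gK\Sigma$ regular links and at most $K\Sigma/\lambda^4$ irregular links leaves at least half of the demands unsatisfied.*

**Proof of Theorem 1.** Put $q=\lambda^4g$, $D=H^q$ and $\beta=gK\Sigma q/8$. A *random demand* on $D$ is the image of a uniform member of $\mathcal D$ under an independent selection $\sigma$. We take $\sigma$ from a pairwise independent family of polynomial size, which exists since $q$ is a power of two.

Suppose the system is complete. Close each gap of Lemma 2.4(a) in all its $q$ equally numbered pairs of copies. These $O(\lambda K\Sigma q)$ links satisfy every possible random demand.

Suppose the system is sound, and let $|F|\le\beta$. By Proposition 2.2, the expected numbers of regular and irregular links in $F_\sigma$ are at most $gK\Sigma/8$ and $K\Sigma/(8\lambda^4)$. By Markov's inequality, Lemma 2.4(b) applies to $F_\sigma$ with probability at least $3/4$. Hence $F$ fails a random demand with probability at least $3/8$.

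For (i), use Lemma 2.3(a) and include all the polynomially many possible demands. If $\varphi$ is unsatisfiable then $\mathrm{opt}>\beta$. The two cases differ by a factor $\Omega(g/\lambda)=\Omega(\lambda)$, and Lemma 2.1 gives a node-CA instance with $n=\lambda^{O(1)}$.

For (ii), use Lemma 2.3(b) and draw $p$ independent random demands. There are at most $|V(D)|^{2\beta}$ link sets of size at most $\beta$. In a sound system, each satisfies all the drawn demands with probability at most $(5/8)^p$. So some $p=O(\beta\log\lambda)$ gives $\mathrm{opt}>\beta$ with probability $1-o(1)$. Since $m=O(\log\lambda)$,

$$|V(D)|=O(\lambda^2\Sigma^2q)=O(\lambda^{32}g^5),\qquad p=O(\lambda^{25}g^5).$$

Thus $n=O(\lambda^{5d+32})$, while the two cases differ by a factor $\Omega(\lambda^{d-1})$. For large $d$ this exceeds $n^{1/5-\varepsilon}$.

The restrictions stated in the theorem follow from Lemmas 2.1 and 2.4 and from equation (2) below. □

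**Proof of Corollary 3.** Use Lemma 2.3(b), take $D=H$, and draw $O(gK\Sigma\log\lambda)$ demands from $\mathcal D$. In the graph of Lemma 2.1, give cost 0 to the existing edges and cost 1 to the links that correspond to closing gaps. Forbid all other links. By (2) and the same union bound, the two cases differ by a factor $\Omega(\lambda^{d-1})$. Now $n=O(\lambda^{4d+28})$. □

It remains to prove Lemmas 2.1, 2.4 and 2.3.

**Proof of Lemma 2.1.** For each node $x$ of $D$ create nodes $x^+,x^-$ and the edge $x^+x^-$. For each edge $xy$ of $D$ add the edge $x^+y^-$. Add a clique on $2p$ *terminals* $u_i,v_i$. Let

$$A_i=\{x^+:x\in W_i-Y_i\},\qquad B_i=\{x^-:x\in W_i-X_i\}.$$

Join $u_i$ to all non-terminals outside $B_i$, and $v_i$ to all non-terminals outside $A_i$. The demand pairs are $(u_i,v_i)$. For the directed version, replace each edge by two opposite edges.

Every node outside $A_i\cup B_i\cup\{u_i,v_i\}$ is a common neighbor of $u_i$ and $v_i$. Such a node contributes exactly one path to $\kappa(u_i,v_i)$, whatever links are incident to it.

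Consider first a link set with no end at a terminal. Let $F$ consist of those links $xy$ on $D$ for which it contains $x^+y^-$. A $u_iv_i$-path that avoids the common neighbors and the edge $u_iv_i$ must use an edge from $A_i$ to $B_i$. Conversely, each such edge extends to a $u_iv_i$-path of length three. So $\kappa(u_i,v_i)$ equals $n-1-|A_i|-|B_i|$ plus the size of a maximum matching from $A_i$ to $B_i$.

Let $I=W_i-X_i-Y_i$, and let $t_i$ be the largest number of disjoint $X_iY_i$-paths in $(D+F)[W_i]$. We claim that the maximum matching has size $|I|+t_i$. For the lower bound, take $t_i$ paths with inner nodes in $I$, and add $x^+x^-$ for each unused $x\in I$. For the upper bound, view a matching as disjoint paths, cycles and loops on $W_i$. Each has at most as many edges as it has nodes in $I$, except for an $X_iY_i$-path, which has one more. Therefore

$$\kappa(u_i,v_i)=n-1-|W_i|+t_i. \tag{2}$$

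Now let a solution have links at terminals. Each such link has an end at a common neighbor of $u_i,v_i$ for all indices $i$ but at most one. Charge it to the exceptional index, if there is one, and delete all these links. If $f_i$ links were charged to $i$, then $t_i\ge k_i-f_i$ afterwards. At most $f_i$ direct links from unused sources to unused sinks restore demand $i$. Hence the optima are equal. □

For Lemma 2.4 we need one fixed graph in which any permutation of $\Omega$ can be chosen by choosing nodes. We use Beneš's theorem [2]: every permutation of $\{0,1\}^m$ is a composition of $2m-1$ permutations, the $i$th of which changes only coordinate $\min\{i,2m-i\}$. These can be found in time polynomial in $2^m$.

**Proposition 2.5.** *There is a digraph, called a router, with $O(m2^m)$ nodes, including an input and an output for each position. No edge enters an input. For every permutation $\pi$ of $\Omega$ and every $\tau\in\Omega$, one can compute disjoint paths $P(\omega)$, $\omega\in\Omega$, from input $\omega$ to output $\pi(\omega)$, such that:*

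*(a) The nodes of these paths induce no edges other than those of the paths.*

*(b) For every node set $Z$ there is a function $\zeta:\Omega\to\mathbb R_{\ge0}$ of total value at most $|Z|$, independent of $\pi$, such that for uniform $\tau$,*
$$\Pr[P(\omega)\text{ meets }Z]\le\zeta(\omega)+\zeta(\pi(\omega)).$$

**Proof.** Take $4m$ levels, each a copy of $\Omega$. Assign coordinates to the $4m-1$ stages between consecutive levels: first $1,\dots,m$, then the Beneš sequence, and then $1,\dots,m$ again. In each stage, join two positions that agree outside its coordinate by a directed path of length two with a private middle node.

The first $m$ stages of $P(\omega)$ add the bits of $\tau$ to $\omega$, modulo 2. The next $2m-1$ stages follow the Beneš route of $\omega$ under $\pi$, translated by $\tau$. The last $m$ stages remove $\tau$. Every stage acts as a permutation, so the paths are disjoint. Part (a) holds because every edge is incident to a private middle node.

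For (b) it suffices to treat $Z=\{x\}$ and add up the resulting functions. In the first $m$ stages the path depends only on $\omega$ and $\tau$. If $x$ lies there, put $\zeta(\omega)=\Pr[x\in P(\omega)]$; by disjointness these values sum to at most 1. The last $m$ stages are symmetric, with the output in place of the input. At each level in between, the position of $P(\omega)$ is uniform, so $\zeta\equiv2^{-m}$ works. □

**Proof of Lemma 2.4.** Let $R$ be a constant with $\lambda^R\ge\lambda\Sigma^2$.

*The graph.* There are layers $(j,i)$ for $0\le j\le N$ and $1\le i\le2R$, ordered lexicographically. Each layer has one gap for every position. A router leads from the heads of each layer to the tails of the next. Between layers $(j-1,2R)$ and $(j,1)$ we use two routers with common inputs and outputs, one for each bit $b$.

*The demands.* There is a demand for each choice of $z,z'\in[K]$, shifts $s_1,\dots,s_{2R}\in\mathbb Z_\Sigma$, and $\tau\in\Omega$. In layer $(j,i)$, a pair of states $(a,a')$ occupies the position

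$$\psi_z(a,\,a'+s_i)\ \text{ if } i\le R,\qquad\qquad \psi_{z'}(a',\,a+s_i)\ \text{ if } i>R.$$

The set $W$ contains both nodes of every occupied gap, and the nodes of the following router paths:

- From layer $(j,i)$ to layer $(j,i+1)$, a path joining the two positions of each pair $(a,a')$.
- From layer $(j-1,2R)$ to layer $(j,1)$, in the router of bit $b$, a path from the position of $(a,a')$ to that of $(f_{j,z,b}(a),f_{j,z',b}(a'))$, whenever both values are defined.

In each router the prescribed map is injective. We extend it to a permutation, independently of $\tau$, and take the required paths from Proposition 2.5. By part (a) of that proposition, $W$ induces only the edges of these paths.

The single source is the tail occupied by $(0,0)$ in the first layer. The sinks are the occupied heads of the last layer. No edge leaves the source, and $|W|$ is the same for all demands.

*Part (a).* Let all automata accept $x$, and let $x_{\le j}$ be its prefix of length $j$. In each layer $(j,i)$, close the gaps with positions in $\bigcup_zB(z,h_z(x_{\le j}))$. These are at most $2R(N+1)K\Sigma$ gaps. Every demand has a path that follows its two automata as they read $x$.

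*Part (b).* Let $A\subseteq\Omega$ be the set of positions of gaps, in any layer, that have a regular link. Let $Z$ be the set of nodes that some irregular link leaves. Then $|A|\le gK\Sigma$ and $|Z|\le K\Sigma/\lambda^4$. Choose the demand uniformly. We define four events, each of probability $O(1/\lambda)$, and show that the demand is unsatisfied if none occurs.

Let $L$ be the set of labels $y$ with $|B(y)\cap A|\ge\Sigma/\lambda$. By (S3), any $L'\subseteq L$ of size at most $\Sigma$ satisfies $|L'|\Sigma/\lambda\le\lambda(|L'|+|A|)$. Hence $|L'|\le2\lambda^2gK<\Sigma$, and so

$$|L|\le\ell:=\lambda^3gK.$$

Say that $z$ *carries* a string $u$ if $h_z(v)$ is defined and $(z,h_z(v))\in L$ for every prefix $v$ of $u$. This includes the empty prefix and $u$ itself. Let $c(u)$ be the number of automata that carry $u$. Call $u$ *popular* if $c(u)\ge2\gamma$, and let $U_j$ be the set of popular strings of length $j$.

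For $U\subseteq U_j$ with $|U|\le M$, counting unmarked carriers in (S2) gives $\sum_{u\in U}(c(u)-\gamma)\le\lambda\ell$. Thus $|U|\le\lambda\ell/\gamma$, which is less than $M$ by (1). So (S2) applies to all of $U_j$. Fix its marking. We obtain

$$|U_j|\le\lambda\ell/\gamma,\qquad\sum_{u\in U_j}c(u)\le2\lambda\ell. \tag{3}$$

*Event 1: some unpopular string is carried by both $z$ and $z'$.* A shortest such string is empty, or extends a popular string by one bit. By (3) there are at most $1+2N\lambda\ell/\gamma\le2\lambda^2\ell/\gamma$ candidates. Since $z$ and $z'$ are independent, the probability is at most

$$\frac{2\lambda^2\ell}{\gamma}\Big(\frac{2\gamma}{K}\Big)^2=\frac{8\lambda^5g\gamma}{K}\le\frac8\lambda.$$

*Event 2: for some popular string, one of $z,z'$ is marked and the other carries it.* By (3) the probability is at most

$$2\sum_{j=0}^N\sum_{u\in U_j}\frac\gamma K\cdot\frac{c(u)}K\le\frac{4\lambda^2\ell\gamma}{K^2}\le\frac4\lambda.$$

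*Event 3: some pair $(a,a')$ with $(z,a)\notin L$ or $(z',a')\notin L$ has all its $2R$ positions in $A$.* Given $z,z'$, the first $R$ positions of the pair are independent and uniform in $B(z,a)$. The same holds for the last $R$ positions and $B(z',a')$. So the probability is at most $\Sigma^2\lambda^{-R}\le1/\lambda$.

Call $(z,z')$ *good* if Events 1 and 2 do not occur. Call a string *visited* if it is empty, or if it extends by one bit a string carried by both automata and both its states are defined. This notion depends only on $z,z'$ and $L$.

For a good pair, every string carried by both automata is popular and has neither of them marked. By (S2), at most $\lambda$ such strings of a given length share a state of $z$, or a state of $z'$. The transitions are injective, so at most $2\lambda$ visited strings of a given length share such a state. The labels of visited strings lie in the fixed set

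$$L^+=\{(z,0):z\in[K]\}\cup\{(z,f_{j,z,b}(a)):(z,a)\in L,\ j\in[N],\ b\in\{0,1\}\}.$$

Its size is at most $K+2N\ell\le\Sigma$.

A visited string $u$ of length $j$ has a position $\omega_i(u)$ in each layer $(j,i)$, namely that of $(h_z(u),h_{z'}(u))$. Its *track* consists of these $2R$ gaps, the router paths between them, and the router path that leads to them from its parent, if it has one.

*Event 4: the pair $(z,z')$ is good and some track meets $Z$.* Let $\zeta$ be the sum of the functions of Proposition 2.5(b) over all routers, increased by 1 at the position of each gap node in $Z$. A node lies in at most two routers, so $\zeta$ has total value at most $3|Z|$. Put $\bar\zeta=\min\{\zeta,1\}$.

Fix a good pair and the shifts. A union bound shows that some track meets $Z$ with probability at most $\sum_{u,i}\zeta(\omega_i(u))$, where $u$ ranges over the visited strings. Since a probability is at most 1, we may replace $\zeta$ by $\bar\zeta$. Averaging over the shifts bounds the probability by $2\lambda R(N+1)(w(z)+w(z'))$, where

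$$w(z)=\frac1\Sigma\sum_{a:(z,a)\in L^+}\ \sum_{\omega\in B(z,a)}\bar\zeta(\omega).$$

Apply (S3) to $L^+$ and the set $\{\omega:\bar\zeta(\omega)>t\}$, and integrate over $t\in[0,1]$. This gives $\sum_zw(z)\le\lambda(|L^+|+3|Z|)/\Sigma$. Averaging over $z$ and $z'$, Event 4 has probability at most

$$4R\lambda^3\,\frac{|L^+|+3|Z|}{K\Sigma}\le4R\lambda^3\Big(\frac1K+\frac3{\lambda^4}\Big)=O(1/\lambda).$$

Suppose none of the four events occurs. Consider a simple path in $W$ that starts at the source and uses no irregular link. It can enter a head only from the tail of the same gap, so it moves forward through the layers.

Suppose it arrives at layer $(j,1)$ at the position of a visited string $u$, and crosses all $2R$ gaps of $u$. Since Event 3 does not occur, both labels of $u$ are in $L$. Thus both automata carry $u$, and any next string on the path is visited. By induction the path stays on tracks, so it avoids $Z$. Consequently no path from the source can use an irregular link.

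If the path reached a sink, both automata would carry a string of length $N$. That string would be popular, since Event 1 does not occur. It would then be accepted by at least $2\gamma$ automata, contrary to (S1). So the demand is unsatisfied with probability $1-O(1/\lambda)\ge1/2$. □

**Proof of Lemma 2.3(a).** Let $N=\nu$, and let $\lambda$ be the least power of two above $N$. Put $M=\lambda^{16}$ and $\gamma=\lambda^{17}$. Let $K$ be a prime in $[\lambda^{25},2\lambda^{25}]$, and put $\Sigma=K^2$. With $g=\lambda^2$, (1) holds.

Identify the indices with $\mathbb F_K$ and the states with $\mathbb F_K^2$. Let $C_1,C_2,\dots$ be the clauses, and define

$$h_z(u)=\Big(\sum_ju_jz^j,\ \ \sum_ju_j\sum_{i:\,j\in C_i}z^i\Big).$$

Every transition is a translation. Restrict the last one so that it is defined only if the second coordinate becomes $\sum_iz^i$.

All automata accept a satisfying assignment. Any other string $x$ is accepted only at roots of the nonzero polynomial $\sum_i(\sum_{j\in C_i}x_j-1)z^i$, whose degree is at most $N$. This gives (S1).

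For (S2), mark $z$ for $u$ if some other string of $U$ gives the same first coordinate as $u$. This makes at most $NM\le\gamma$ marks for each string, and leaves at most one unmarked string for each label.

For (S3), take the least $m$ with $2^m\ge K\Sigma^2$, and give the maps $\psi_z$ disjoint images. □

**Proof of Lemma 2.3(b).** Let $N=\nu^2$, $s=d+7$ and $\mu=(2N+1)^s$. Let $\lambda$ be the least power of two that is at least $(2N+1)^5\mu$. Put $\gamma=\lambda$ and $M=\lambda^{11}g^2$. Then (1) holds, and $K=\lambda^s$.

A state consists of a *counter* in $\mathbb Z_4$ and a *fingerprint* with $\Sigma/4$ possible values. All random choices below are uniform and independent.

The input is read in $\nu$ rounds of $\nu$ bits, each viewed as an assignment $x$. For each automaton and round, choose $\alpha_C\in\mathbb Z_4$ for every clause $C$. The counter accumulates $\sum_C\alpha_C(\sum_{j\in C}x_j-1)$, and the last transition of the round is defined only if the result is 0.

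At step $j$, bit 0 leaves the fingerprint unchanged, and bit 1 applies a random permutation $\pi_{j,z}$ to it. Write $a_z(u)$ for the fingerprint after reading $u$. It is defined regardless of the counter. Finally, the maps $\psi_z$ are random bijections.

A satisfying assignment, repeated $\nu$ times, is accepted by all automata. Assume now that $\varphi$ is unsatisfiable.

*Property (S1).* In each round, some clause has $\sum_{j\in C}x_j-1\not\equiv0\pmod4$. So a given automaton accepts a given string with probability at most $2^{-\nu}$. Hence (S1) fails with probability at most $2^N(K2^{-\nu})^\gamma=o(1)$.

*Property (S3).* Any $k$ specified incidences "$\omega\in B(z,a)$" hold together with probability at most $(e/\Sigma)^k$. Indeed, if $k_z$ of them concern $z$, these hold with probability at most
$$\frac{\Sigma^{k_z}}{\Sigma^2(\Sigma^2-1)\cdots(\Sigma^2-k_z+1)}\le(e/\Sigma)^{k_z}.$$
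Given $L$ and $A$ with $|L|\le\Sigma$, put $k=\lambda(|L|+|A|)$. They have at least $k$ incidences with probability at most

$$\Big(\frac{e|L||A|}k\cdot\frac e\Sigma\Big)^k\le2^{-k}.$$

There are at most $\Sigma^{2(|L|+|A|)}$ choices of $L,A$ with given sizes. Since $\Sigma^22^{-\lambda}=o(1)$, a union bound proves (S3) with probability $1-o(1)$.

*Property (S2).* The difficulty is that a collision of two prefixes is inherited by their common extensions. We therefore charge each collision to the prefix with fewer extensions, up to a factor of two.

Fix $U$. In what follows, a prefix means a prefix of a member of $U$. It has *rank* $i$ if the number of members that extend it lies in $[2^i,2^{i+1})$. A nonempty prefix $v$ is *hit at $z$* if $a_z(v)=a_z(v')$ for some prefix $v'$ that has the same length, the other last bit, and rank at least that of $v$. Let $e_z(v)$ be the number of prefixes of $v$, including $v$, that are hit at $z$.

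We first show:

$$\text{at most }\mu\text{ prefixes }v\text{ of a given length have a given }a_z(v)\text{ and }e_z(v)\le s. \tag{4}$$

For such a $v$, record the length and last bit of each of its hit prefixes. There are at most $(2N+1)^s=\mu$ possible records. Suppose $v\ne v'$ have equal lengths and fingerprints, and let $j$ be the last place where they differ. The later steps apply the same permutations to both, so their prefixes of length $j$ have equal fingerprints. One of these prefixes is hit, and their last bits differ. So the two records differ, which proves (4).

Let $T_t$ be the number of pairs $(u,z)\in U\times[K]$ with $e_z(u)\ge t$. Thus $T_0=K|U|$. We bound $T_{t+1}$ in terms of $T_t$, for $t<s$.

Fix $t$, a length $j$, a rank $i$ and a bit $b$. Let $\mathcal E$ be the set of pairs $(v,z)$ such that $v$ has length $j$, rank $i$ and last bit $b$, and its parent has $e_z=t$. Let $\mathcal T$ be the set of prefixes of rank at least $i$, together with their ranks. It is closed under taking prefixes, and it has at most $y=\lfloor|U|/2^i\rfloor$ members of each length.

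Only members of $\mathcal T$ can cause a member of $\mathcal T$ to be hit. Hence $\mathcal E$ is determined by $\mathcal T$ and the permutations of the steps before $j$. Condition on these permutations.

Group the pairs of $\mathcal E$ by $z$ and by the fingerprint $a$ of the parent. By (4), a group has at most $\mu$ pairs. A group is hit exactly when $\pi_{j,z}(a)$ (if $b=1$) or $\pi_{j,z}^{-1}(a)$ (if $b=0$) lies in a certain set of at most $M$ fingerprints. This set is already determined, and is the same for all groups with the same $z$.

Put $\rho=4M/\Sigma=4/\lambda^2$. Any $k$ given groups are all hit with probability at most $\rho^k$. So for $k\ge6\rho|\mathcal E|$, at least $k$ groups are hit with probability at most $(e\rho|\mathcal E|/k)^k\le2^{-k}$.

For a given $y\ge1$ there are at most $(2^{N+1}(N+1))^{(N+1)y}\le2^{2N^2y}$ possible ranked sets $\mathcal T$. There are $O(N^2)$ choices of $t,j,i,b$. A union bound over these choices and over $y$ shows that, with probability $1-o(1)$, the number of hit groups is always at most

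$$6\rho|\mathcal E|+3N^2y.$$

This holds for all $U$ simultaneously.

A pair counted by $T_{t+1}$ extends a hit pair of some set $\mathcal E$, and a prefix of rank $i$ has fewer than $2^{i+1}$ extensions. Also $\sum_{i,b}2^i|\mathcal E|\le T_t$ for each $j$. Therefore

$$T_{t+1}\le\sum_{j,i,b}2^{i+1}\mu\Big(6\rho|\mathcal E|+\frac{3N^2|U|}{2^i}\Big)\le12\mu\rho N\,T_t+12\mu N^3(N+1)|U|\le\frac{T_t}\lambda+\frac\lambda8|U|.$$

Since $K=\lambda^s$, we get $T_s\le|U|+\lambda|U|/4\le\lambda|U|/2$.

So at least half of the strings $u\in U$ have at most $\lambda=\gamma$ automata $z$ with $e_z(u)\ge s$. For these strings, mark those automata. By (4), at most $\mu$ of these strings are unmarked at any label. Remove them, and repeat the argument with the remaining set. After at most $N+1$ repetitions nothing remains, and each label has at most $(N+1)\mu\le\lambda$ unmarked strings. This proves (S2). □

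The proof of Theorem 1 is complete.

## 3. Proof of Theorem 2

The *deficiency* of a pair is $\max\{r(u,v)-\kappa(u,v),0\}$. The greedy algorithm repeatedly adds a link that most decreases the total deficiency. As observed in [9], this is not a submodular covering problem, so we analyze the algorithm directly.

**Lemma 3.1.** *The greedy algorithm adds at most $4\sqrt p\cdot\mathrm{opt}+1$ links.*

**Proof.** By Menger's theorem, $\kappa(u,v)$ is the minimum of $|Q|+d(X,Y)$ over node partitions $(X,Q,Y)$ with $u\in X$ and $v\in Y$. Here $d(X,Y)$ counts the edges from $X$ to $Y$. The sets $X$ of the minimizing partitions are closed under intersection [9, Proposition 2.8]. By symmetry, so are the sets $Y$.

Consider a pair with deficiency $\Delta_i>0$ in the current graph, and let $X_i,Y_i$ be the smallest such sets. A link from $X_i$ to $Y_i$ crosses every minimizing partition, so it decreases $\Delta_i$. An optimal solution has at least $\Delta_i$ links with an end in $X_i$, and at least $\Delta_i$ with an end in $Y_i$.

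Choose independently two random ends of optimal links, and join the first to the second. This decreases $\Delta_i$ with probability at least $(\Delta_i/(2\,\mathrm{opt}))^2$. Let $\Delta=\sum_i\Delta_i$. By the Cauchy–Schwarz inequality, some link decreases $\Delta$ by at least $\Delta^2/(4p\,\mathrm{opt}^2)$.

Thus $1/\Delta$ grows by at least $1/(4p\,\mathrm{opt}^2)$ in each step, as long as $\Delta$ stays positive. After $\lceil2\sqrt p\,\mathrm{opt}\rceil$ steps we have $\Delta\le2\sqrt p\,\mathrm{opt}$. Each further step decreases $\Delta$ by at least one. □

For the lower bound we use *Label Cover*. An instance is a bipartite multigraph with $m$ edges, an alphabet of size polynomial in $m$, and a map $\pi_e$ on the alphabet for each edge $e$. A labeling of the nodes satisfies $e$ if $\pi_e$ maps the label of its left end to the label of its right end. The *value* is the largest fraction of edges satisfied by one labeling.

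**Theorem 3.2 (Dinur and Steurer [4]).** *For every constant $C$, it is NP-hard to distinguish Label Cover instances of value 1 from those of value at most $(\log m)^{-C}$.*

Fix $c\ge1/\varepsilon$ and apply this theorem with $C=3c$. Put $g=\lceil(\log m)^c\rceil$, $\eta=1/200$ and $q=1200g$.

Replace each node by as many clones as its degree, so that each side has $m$ clones. A *test* is an edge together with a clone of each of its ends. A random test is obtained by choosing the edge, and then the two clones, uniformly. Each of its clones is uniform on its side. A labeling of the clones satisfies a random test with probability at most the value. To see this, give every node the label of a random clone.

The gap graph $H$ has a gap $(v,a)$ for every clone $v$ and symbol $a$. Each left clone has a source with edges to all its tails. Each right clone has a sink with edges from all its heads. For every test $\theta=(e,u,w)$ and symbol $a$, add a node $(\theta,a)$. It has an edge from the head of $(u,a)$ and an edge to the tail of $(w,\pi_e(a))$.

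To generate a demand, draw $m$ independent tests. Let $W$ contain all nodes except the nodes $(\theta,a)$ of tests that were not drawn. Use all sources and all sinks. Let $k$ be the largest number of drawn tests no two of which share a clone. Carry this demand to $D=H^q$ by a selection $\sigma$ with fully independent uniform values.

If the value is 1, close the gaps of a satisfying labeling in all $q$ pairs of copies. These $2mq$ links satisfy every such demand.

**Lemma 3.3.** *If the value is at most $(\log m)^{-3c}$, then any fixed set $F$ of at most $gmq$ links satisfies a random demand with probability $e^{-\Omega(m)}$.*

**Proof.** Each of the following four statements fails with probability $e^{-\Omega(m)}$.

First, $k\ge m/16$. Indeed, each of the first $\lfloor m/4\rfloor$ tests avoids all earlier clones with conditional probability at least $1/2$, so a Chernoff bound applies.

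Second, the set $A$ of gaps that have a regular link of $F_\sigma$ has size at most $2gm$. Its size is a sum of independent indicators with mean at most $gm$.

Third, some set of at most $4\eta m$ nodes meets all irregular links of $F_\sigma$. Let $j=\lceil\eta m\rceil$. The probability that $j$ irregular links with ends in $2j$ distinct classes are all selected, summed over all such families, is at most

$$\binom{gmq}{j}q^{-2j}\le\Big(\frac{eg}{\eta q}\Big)^j\le2^{-j}.$$

If no such family is selected, take a maximal family of selected irregular links with ends in distinct classes. The nodes of these classes form the required set.

Fourth, at most $4\eta m$ drawn tests are *covered*, meaning that $(u,a)$ and $(w,\pi_e(a))$ are in $A$ for some $a$. Condition on $\sigma$, with $|A|\le2gm$. At most $\eta m$ clones have more than $2g/\eta$ gaps in $A$, and a random test contains one of them with probability at most $\eta$. Label each other clone by a random symbol among its gaps in $A$, if it has any. This satisfies any covered test on two such clones with probability at least $(\eta/(2g))^2$. Hence a random test is covered with probability at most

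$$\eta+(2g/\eta)^2(\log m)^{-3c}\le2\eta.$$

The tests are independent of $\sigma$, so a Chernoff bound gives the statement.

Suppose all four statements hold, and consider disjoint paths from sources to sinks. At most $4\eta m$ of them use an irregular link. The others pass through distinct covered tests. So there are at most $8\eta m<m/16\le k$ paths. □

There are $\exp(O(gmq\log m))$ link sets of size at most $gmq$. By Lemma 3.3, some $p=O(g^2\log m)$ independent demands defeat all of them with probability $1-o(1)$. The optima in the two cases then differ by a factor of at least $g/2$. Since $p=O(g^{2+1/c})$ and $c\ge1/\varepsilon$, this factor exceeds $p^{1/2-\varepsilon}$. Lemma 2.1 preserves both the optimum and $p$, and Theorem 2 follows.
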